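# The Exact Price of Latent Feedback: Sharp Target Domain Regret Bounds for Zero-Shot Policy Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that reads a latent code of its last $H$ interactions feeds its own deviations back into its input. Xu et al. (2026) bound the regret of such a policy after a dynamics shift, but at long horizons their bound is infinite once $L_\pi L_EH>1$, where $L_\pi$ and $L_E$ are the Lipschitz constants of the policy and the encoder. Under the same hypotheses we prove a bound that is always finite, strictly smaller than theirs, and never larger than the one given by the optimal simulation lemma. In an explicit range of parameters it equals the worst-case regret. We then drop both hypotheses on the encoder and keep only a bound $\sigma^2$ on the latent variance, which is half the alignment loss of contrastive learning. A threshold appears at $L_\pi\sigma\asymp1/H$. Below it, latent feedback costs order $HL_\pi^2\sigma^2$, and we identify the leading constant. Above it, an arbitrarily small shift can destroy the whole return.

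## 1 Introduction

Many adaptive controllers compress a window of recent states and actions into a latent vector and condition the policy on it. When the dynamics change, the window changes. This changes the action, which then enters later windows. A guarantee for zero-shot transfer has to control this loop.

The Target Domain Regret Bound of Xu et al. (2026) does so through the smoothness $L_E$ and the consistency radius $\delta_e$ of the encoder. It states that a certain upper bound on regret increases with both. That bound sums a sequence which grows exponentially in time when $L_\pi L_EH>1$. No lower bound accompanies it, so it leaves open how regret itself depends on the encoder.

We track the age of the most recent disagreement between a source trajectory and a target trajectory. This gives three results.

1. **A stronger bound from the same hypotheses** (Theorem 1). Feedback adds at most $\epsilon_p((1-g)^{-H}-1)$ to the shift in state marginals, where $\epsilon_p$ is the size of the dynamics shift. The loop gain satisfies $g\le4L_\pi\delta_e$, however large $L_E$ is.
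2. **Matching instances** (Theorem 2). In an explicit range of parameters, the bound is attained with equality.
3. **A bound from alignment alone** (Theorems 3 and 4). Below a threshold of order $1/(L_\pi H)^2$, the cost of feedback is linear in the alignment loss. Above that order there is no nontrivial guarantee at long horizons.

## 2 Related Work

**Simulation Lemmas.** Kearns and Singh (2002) compare the values of one policy in two nearby MDPs. For rewards in $[0,1]$ and transitions within total variation $\epsilon$, Lobel and Parr (2024) prove the tight bound $\frac1{1-\gamma}-\frac1{1-\gamma(1-\epsilon)}$, and double it to bound the loss of a transferred policy. Their result covers window policies after the window is added to the state. It is the strongest earlier bound we know for our problem, but it uses no property of the encoder.

**Dynamics Adaptation.** We use the setting and the three-term regret decomposition of Xu et al. (2026). They also bound $L_E$ through the alignment loss of Wang and Isola (2020). That estimate has a window divergence in its denominator and does not control $\delta_e$, so it gives no regret bound from alignment alone. Nakhaei et al. (2026) bound the value error of context-conditioned policies in terms of a uniform task-inference error. Chen et al. (2022) analyze history-dependent policies that are optimal for a randomized family of simulators.

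**Feedback Through Memory.** Dominating the time since the last disagreement by a "house of cards" chain is a technique of Bressaud, Fernández and Galves (1999), and our recursion adapts it. Related perturbation bounds appear in Johndrow and Mattingly (2017) and Truquet (2019). Here the gain depends on the current divergence, the state marginals are constrained, and in Theorem 3 only a second moment is available. Our examples quantify the latching of a policy onto its own past actions, a failure known from imitation learning (de Haan et al., 2019; Swamy et al., 2022).

## 3 Preliminaries

The source and target MDPs share countable state and action spaces, an initial state $s_0$, a discount $\gamma\in(0,1)$ and a reward $r(s,a)\in[0,1]$. Their kernels are $p_S$ and $p_T$. The window $w_t=(s_i,a_i)_{i=t-H}^{t-1}$ is padded with blanks at negative times. In both domains the agent draws $a_t\sim\pi(\cdot\mid s_t,z_t)$, where $z_t=E(w_t)$ is a Euclidean vector. The laws of $w_t$ are $\rho_{S,t},\rho_{T,t}$, and the means of $z_t$ are $\mu_{S,t},\mu_{T,t}$.

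For a sequence $u$, write $\langle u\rangle=(1-\gamma)\sum_{t\ge0}\gamma^tu_t$. Values are normalized as $J=\langle\mathbb E\,r(s_t,a_t)\rangle$, and
$$\mathrm{Reg}=J_T^*-J_T(\pi),\qquad \mathrm{Gap}=|J_S(\pi)-J_T(\pi)|.$$
For unnormalized values with $|r|\le R_{\max}$, multiply by $2R_{\max}/(1-\gamma)$. If the hypotheses hold from every initial state, our upper bounds hold in the supremum norm.

**Definition 1** (Xu et al., 2026).

- The MDPs are *$\epsilon_p$-close* if $D_{TV}(p_S(\cdot|s,a),p_T(\cdot|s,a))\le\epsilon_p$ for all $s,a$.
- The policy is *$L_\pi$-smooth* if $D_{TV}(\pi(\cdot|s,z),\pi(\cdot|s,z'))\le L_\pi\|z-z'\|$ for all $s,z,z'$.
- The encoder is *$\delta_e$-consistent* if, in each domain and at each time, $z_t$ lies within $\delta_e$ of its mean almost surely.
- The encoder is *$L_E$-smooth* if, for any two policy–kernel pairs and any time, the latent means differ by at most $L_E$ times the total variation between the window laws.

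Our upper bounds use the last property only for the source–target pair. Our examples satisfy it for all pairs. We write $\epsilon=\epsilon_p$ and take $0<\epsilon<1$ and $L_\pi>0$.

**Definition 2** (optional constants). Let $R_E$ bound $\|E(w)-E(w')\|$ for all $t$, $w\in\operatorname{supp}\rho_{S,t}$ and $w'\in\operatorname{supp}\rho_{T,t}$. Let $C_*$ bound, at all times, the total variation between the source and target state marginals of some stationary target-optimal policy.

The values $R_E=\infty$ and $C_*=1$ impose nothing. If trajectories never revisit a state, one may take $R_E=L_E$ (Lemma A.2).

## 4 Methods

### 4.1 Worst-Case Regret Under Dynamics Shift

We keep the two assumptions of Xu et al.

**Assumption 1.** At every time, the state marginals of $\pi$ in the two domains are within total variation $C_d<1$.

**Assumption 2.** $J_S^*-J_S(\pi)\le\delta_{train}$.

Define the nondecreasing *gain function*
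$$G(\omega)=\min\Big\{1,\ L_\pi R_E,\ L_\pi(2\delta_e+L_E\omega),\ \frac{2L_\pi\delta_e}{\max(1-\omega,1/2)}\Big\}.$$
Starting from $d_0\equiv0$ and $\omega_0=0$, set
$$
\begin{aligned}
g_t&=G(\omega_t),\\
e_t(j)&=(1-g_t)d_t(j)+g_td_t(H) &&(0\le j\le H),\\
d_{t+1}(j+1)&=\epsilon+(1-\epsilon)e_t(j) &&(0\le j<H),\\
d_{t+1}(0)&=\min\{C_d,d_{t+1}(1)\},\\
\omega_{t+1}&=e_t(H-1).
\end{aligned}\tag{1}
$$
Here $d_t(j)$ will bound the divergence of the current state together with the last $j$ interactions. With $x_t=1-(1-\epsilon)^t$, put
$$B_{sim}=\langle x_t\rangle=\frac{\gamma\epsilon}{1-\gamma+\gamma\epsilon},\qquad B_{or}=\langle\min(C_*,x_t)\rangle,\qquad B_{ad}=\langle e_t(0)\rangle.$$

**Theorem 1 (Sharp Target Domain Regret Bound).** *Under the conditions of Definition 1 and Assumptions 1 and 2,*
$$\mathrm{Gap}\le B_{ad},\qquad \mathrm{Reg}\le\delta_{train}+B_{or}+B_{ad}.\tag{2}$$
*With $g=G(1)\le\min\{1,4L_\pi\delta_e\}$,*
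$$B_{ad}\le\min\Big\{B_{sim},\ \ C_d+(1-C_d)g,\ \ C_d+\epsilon\big((1-g)^{-H}-1\big)\Big\}.\tag{3}$$
*The last entry is read as $\infty$ when $g=1$.*

The proof is in Appendix A.3. In our normalization, the bound whose monotonicity Xu et al. establish is
$$\delta_{train}+\frac{\gamma\epsilon}{1-\gamma}+C_d+2L_\pi\delta_e+L_\pi L_E\langle f_t\rangle,\tag{4}$$
where $f_t=0$ for $t\le0$, and for $t\ge1$,
$$f_t=C_d+H(2L_\pi\delta_e+\epsilon)+L_\pi L_E\sum_{k=t-H}^{t-1}f_k.$$
It is infinite when $L_\pi L_E\sum_{i=1}^H\gamma^i\ge1$. Appendix A.3 shows that the regret bound (2) is always strictly below (4).

By (3), it is also at most the Lobel–Parr bound $\delta_{train}+2B_{sim}$. The adaptation term improves by an unbounded factor, since $B_{sim}\to1$ as $\gamma\to1$ while the other entries of (3) do not depend on $\gamma$. The same holds for total regret when $C_*$ and $\delta_{train}$ are small. When $C_*=1$, the oracle term limits the improvement in total regret to a factor of two. The next theorem shows that this term is unavoidable.

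**Theorem 2 (Exactness).** *Fix all parameters, with $\epsilon\le\min(C_d,C_*)$ and $R_E=L_E$. Let $\mathrm{Gap}^{wc}$ and $\mathrm{Reg}^{wc}$ be the suprema over instances that satisfy the hypotheses of Theorem 1. Put $\theta=1$ if*
$$g_t\omega_t\le2L_\pi\delta_e\quad\text{for all }t,\tag{5}$$
*and $\theta=1/4$ otherwise. Let $A=\delta_{train}+B_{or}$ and $c=\min\{1,(1-A)_+/B_{sim}\}$. Then*
$$\theta B_{ad}\le\mathrm{Gap}^{wc}\le B_{ad},\qquad \mathrm{Reg}^{wc}\ge\min\{1,A+c\,\theta B_{ad}\}.$$
*In particular, if (5) holds and $A+B_{sim}\le1$, then*
$$\mathrm{Reg}^{wc}=\delta_{train}+B_{or}+B_{ad}.$$

The proof is in Appendix A.5. The conditions can be checked as follows.

- Condition (5) holds if $L_E\le2\delta_e$.
- It also holds if all $\omega_t\le1/2$. By Lemma A.3, this is the case when $g<1$ and $C_d+\epsilon\sum_{i=1}^H(1-g)^{-i}\le1/2$.
- The condition $A+B_{sim}\le1$ holds whenever the Lobel–Parr bound is nonvacuous.

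For $L_E\ge4\delta_e$, the function $G$ is the same for $R_E=L_E$ and $R_E=\infty$. With $C_*=1$, Theorem 2 then applies to the hypotheses of Xu et al. with nothing added.

**Corollary 1 (Role of $L_E$).** *In the setting of Theorem 2, $B_{ad}$ is constant in $L_E$ for $L_E\ge4\delta_e$. For $0<L_E<\min(2\delta_e,1/L_\pi)$, the worst-case gap is strictly increasing in $L_E$. In that range, with $g=L_\pi L_E$ and $b=(1-\epsilon)(1-g)$,*
$$\lim_{\gamma\to1}\mathrm{Gap}^{wc}=C_d+(1-C_d)\frac{g\epsilon(1-b^H)}{\epsilon+(1-\epsilon)gb^H}.$$

As $\epsilon\to0$, the fraction is asymptotic to $\epsilon((1-g)^{-H}-1)$. The exponential dependence on $H$ in (3) is therefore necessary, while the singularity of (4) is an artifact of the analysis.

### 4.2 Regret From Contrastive Alignment

Consistency constrains every window, whereas the alignment loss is a mean square. We now assume only that
$$\mathbb E\|z_t-\mathbb Ez_t\|^2\le\sigma^2\quad\text{at every time, in both domains.}\tag{6}$$
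Equivalently, $\mathbb E\|E(w)-E(w^+)\|^2\le2\sigma^2$ for independent windows from the same domain and time. A $\delta_e$-consistent encoder satisfies (6) with $\sigma=\delta_e$. Write $\lambda=L_\pi\sigma$.

**Theorem 3 (Alignment Bound).** *Let the MDPs be $\epsilon$-close and the policy $L_\pi$-smooth, and let (6) and Assumptions 1 and 2 hold. Suppose that*
$$(H+1)\lambda\le\frac{1-C_d}4,\qquad (H+1)\epsilon\le\frac{1-C_d}8.$$
*Set $\bar\omega=C_d+2(H+1)\epsilon+4(H+1)^2\lambda^2/(1-C_d)$, so that $\bar\omega\le(1+C_d)/2$. For every $\nu>0$,*
$$\mathrm{Gap}\le C_d+\frac{H\epsilon}\nu+\frac{(H+\nu)(1+1/\nu)\lambda^2}{1-\bar\omega}.\tag{7}$$
*In particular,*
$$\mathrm{Reg}\le\delta_{train}+B_{or}+C_d+\epsilon+\frac{4(H+1)\lambda^2}{1-C_d}.$$

**Theorem 4 (Alignment Threshold).** *Fix $H$, $\epsilon$, $L_\pi$ and $\sigma>0$. In each case below there are $\epsilon$-close MDPs, an $L_\pi$-smooth policy and an encoder satisfying (6), with $C_d=C_*=\epsilon$, $\delta_{train}=0$ and $\mathrm{Reg}=\mathrm{Gap}$ for every $\gamma$.*

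*(a) If $(H+1)\lambda\le1$, then $\mathrm{Reg}\to(H+1)\lambda^2$ as $\gamma\to1$.*

*(b) If $(H+1)^2\lambda^2\ge1+(H+1)\epsilon$, then $\mathrm{Reg}\to1$ as $\gamma\to1$.*

Both proofs are in Appendix A.6. For small $\epsilon$ and $C_d$, total failure first becomes possible at a value of $(H+1)\lambda$ between about $1/4$ and $1$.

Well below this threshold the leading constant is exact. Suppose that $H\to\infty$, $H\lambda\to0$ and $\epsilon\le C_d\le\lambda^2$. Then (7) with $\nu=\sqrt H$ and part (a) show that the worst gap over instances and discounts is $(1+o(1))H\lambda^2$.

## 5 Numerical Comparison

Take $H=50$, the window length used by Xu et al. For illustration, let $\gamma=0.999$, $\epsilon=10^{-3}$, $C_d=0.02$, $L_\pi=1$, $L_E=0.1$, $\delta_e=0.005$ and $\delta_{train}=0$. The table evaluates each bound, rounded up. The trivial bound is $1$.

| Bound | Gap | Regret |
|---|---|---|
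| Xu et al., Eq. (4) | $\infty$ | $\infty$ |
| Lobel and Parr | 0.500 | 1.000 |
| Theorem 1 with Eq. (3), $C_*=1$ | 0.022 | 0.522 |
| Theorem 1 with Eq. (3), $C_*=0.02$ | 0.022 | 0.042 |

## 6 Conclusion

Encoder geometry affects worst-case transfer through a loop gain, and recursion (1) converts that gain into regret. When only alignment is controlled, the scale of the latent fluctuations must shrink like $1/H$.

Some cases remain open. If (5) fails, we determine the gap only within a factor of four. If $L_E<4\delta_e$, exactness uses the range bound $R_E=L_E$. The critical constant in the alignment threshold is undetermined. Finally, (6), like the original consistency hypothesis, concerns every time and both domains, so a small average training loss does not certify it.

## A Proofs of Lemmas and Theorems

### A.1 Notation

For $0\le j\le H$, let $X_t^j=(s_{t-j},a_{t-j},\dots,s_{t-1},a_{t-1},s_t)$. Thus $X_t^0=s_t$ and $X_t^H=(w_t,s_t)$.

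Let $D_t(j)$, $D_t^+(j)$ and $\Delta_t$ be the total variation distances between the source and target laws of $X_t^j$, $(X_t^j,a_t)$ and $w_t$, respectively. Then $D_0\equiv0$, $D_t$ is nondecreasing in $j$, and
$$D_t(0)\le C_d,\qquad\Delta_{t+1}=D_t^+(H-1),\qquad\mathrm{Gap}\le\langle D_t^+(0)\rangle.\tag{8}$$
A tilde marks the target copy in a coupling.

### A.2 Suffix Divergence Lemmas

**Lemma A.1 (Suffix Coupling).** *For each $t$ there is a coupling of $X_t^H$ and $\tilde X_t^H$ in which*
$$k=\min\{j:X_t^j\ne\tilde X_t^j\}\in\{0,\dots,H,\infty\}$$
*satisfies $\Pr(k\le j)=D_t(j)$ for all $j\le H$. With $\Gamma=\min\{1,L_\pi\|z_t-\tilde z_t\|\}$,*
$$D_t^+(j)\le D_t(j)+\mathbb E[\Gamma;\,j<k\le H],\tag{9}$$
$$D_{t+1}(j+1)\le\epsilon+(1-\epsilon)D_t^+(j)\qquad(j<H).\tag{10}$$
*Consequently $\Delta_t\le D_t(H)\le x_t<1$.*

*Proof.* We use the standard greedy matching on a tree. For $j=H,H-1,\dots,0$ in turn, match as much remaining source and target mass as possible inside each cell $\{X_t^j=\xi\}$. Match what is left arbitrarily.

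Earlier stages remove equal source and target mass from each cell of stage $j$. After that stage, the mass matched inside a cell is therefore the smaller of its two probabilities. Hence $\Pr(k\le j)\le D_t(j)$. The reverse inequality holds for every coupling.

Next couple the actions maximally given $(X_t^H,\tilde X_t^H)$. They agree if $k=\infty$. If $j<k\le H$, the current states agree, so the actions differ with probability at most $\Gamma$. This proves (9).

For (10), couple $(X_t^j,a_t)$ maximally. On agreement, the next states can be made equal with probability at least $1-\epsilon$.

Finally, (9) gives $D_t^+(j)\le D_t(H)$. So (10) gives $D_t(H)\le x_t$ by induction. ∎

**Lemma A.2 (Latent Distance).** *Under Definition 1, $\Gamma\le G(\Delta_t)$ almost surely. If trajectories in both domains almost surely never revisit a state, then $R_E=L_E$ is admissible.*

*Proof.* Omit the index $t$. The measure $\kappa=\rho_S\wedge\rho_T$ has mass $1-\Delta>0$. Let $m$ be the mean of $E$ under $\kappa/(1-\Delta)$. Consistency gives $\|m-\mu_S\|\le\delta_e$. Moreover,
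$$(1-\Delta)(m-\mu_S)=-\int(E-\mu_S)\,d(\rho_S-\kappa),$$
and the right side has norm at most $\Delta\delta_e$. The same estimates hold in the target. Therefore
$$\|\mu_S-\mu_T\|\le\min\Big\{L_E\Delta,\ 2\delta_e,\ \frac{2\delta_e\Delta}{1-\Delta}\Big\}.$$
The first claim follows from $\|z-\tilde z\|\le\min\{R_E,\,2\delta_e+\|\mu_S-\mu_T\|\}$.

A history from $s_0$ with distinct states is produced with probability one by some deterministic kernel and stationary policy. Applying $L_E$-smoothness to two such pairs gives $\|E(w)-E(w')\|\le L_E$. ∎

**Lemma A.3 (Recursion and Envelope).**

*(i) In (1), $d_t(j)$ is nondecreasing in $j$. On such profiles the update of $(d,\omega)$ preserves order, so its iterates are nondecreasing in $t$. Also $\omega_t\le d_t(H)\le x_t$ and $d_t(0)=\min(C_d,x_t)$.*

*(ii) Let $0\le g<1$ and $\eta\ge0$. Suppose that $u_0\equiv0$, that $u_t(0)\le C_d$ for all $t$, and that*
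$$u_{t+1}(j+1)\le\eta+(1-g)u_t(j)+gu_t(H)\qquad(j<H,\ t<t_1).$$
*Then $u_{t_1}(H)\le C_d+\eta\sum_{i=1}^H(1-g)^{-i}$.*

*Proof.* (i) The update visibly preserves monotonicity in $j$. The expression $(1-g)d(j)+gd(H)$ is nondecreasing in $d$, and also in $g$ when $d(j)\le d(H)$. The remaining claims follow by induction from $d_t(j)\le e_t(j)\le d_t(H)$.

(ii) Put $h_j=\eta\sum_{i=1}^{H-j}(1-g)^{-i}$ and $u^*(j)=C_d+h_0-h_j\ge0$. Then $u^*(0)=C_d$. Since $(1-g)h_j=\eta+h_{j+1}$,
$$u^*(j+1)=\eta+(1-g)u^*(j)+gu^*(H).$$
Induction gives $u_t\le u^*$ for $t\le t_1$. ∎

### A.3 Proof of Theorem 1

We show by induction that $D_t\le d_t$ and $\Delta_t\le\omega_t$. Given these at time $t$, Lemma A.2 yields $\Gamma\le g_t$. By (9),
$$D_t^+(j)\le(1-g_t)D_t(j)+g_tD_t(H)\le e_t(j).$$
Now (8) and (10) complete the induction and give $\mathrm{Gap}\le B_{ad}$.

Apply Lemma A.1 to the stationary target-optimal policy $\pi_T^*$. Its state–action laws in the two domains differ by at most $\min(C_*,x_t)$. Hence
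$$J_T^*-J_S^*\le J_T(\pi_T^*)-J_S(\pi_T^*)\le B_{or}.$$
When $C_*=1$, nearly optimal stationary policies serve equally well. Adding $J_S^*-J_S(\pi)\le\delta_{train}$ and $J_S(\pi)-J_T(\pi)\le B_{ad}$ proves (2).

For (3), note that $e_t(0)\le d_t(H)\le x_t$ and $e_t(0)\le(1-g)C_d+g\,d_t(H)$. In the latter, bound $d_t(H)$ either by $1$ or by Lemma A.3(ii) with $\eta=\epsilon$. Then use $g\sum_{i=1}^H(1-g)^{-i}=(1-g)^{-H}-1$. ∎

**Comparison with (4).** Unrolling (1) with $e_k(j)\le d_k(j)+g_k$ gives
$$\omega_t\le C_d+\sum_{k=(t-H)_+}^{t-1}(\epsilon+g_k).$$
Since $g_k\le2L_\pi\delta_e+L_\pi L_E\omega_k$, induction gives $\omega_t\le f_t$. Thus $e_t(0)\le C_d+2L_\pi\delta_e+L_\pi L_Ef_t$. Also $B_{or}\le B_{sim}<\gamma\epsilon/(1-\gamma)$, so (2) is strictly below (4).

### A.4 A Latching Instance

All our lower bounds use one construction. Its parameters are gains $g_t(k)\in[0,1]$ for $1\le k\le H$, probabilities $q_t$, and a reward scale $c\in[0,1]$. Let $\chi=+1$ in the source and $\chi=-1$ in the target.

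**Dynamics.** A state is $(t,k,m)$, with level $k\in\{0,1,\dots\}\cup\{\infty\}$. The sign $m$ is $\pm1$ if $k=0$ and is $0$ otherwise. The initial state is $(0,\infty,0)$, the actions are $-1,0,1$, and the reward is $c\,\mathbf 1[k<\infty,\ a\ne-1]$.

With probability $\epsilon$, the next state is $(t+1,0,\chi)$. Otherwise:

- If $k=\infty$ or $a=0$, it is $(t+1,k+1,0)$, where $\infty+1=\infty$.
- If $k<\infty$ and $a\ne0$, it is $(t+1,0,a)$ with probability $q_t$ and $(t+1,1,0)$ with probability $1-q_t$.

Only the event of probability $\epsilon$ depends on the domain, so the MDPs are $\epsilon$-close.

**Encoder.** Set $E(w)=0$ if $w$ contains no nonzero action. Otherwise, let its latest nonzero action be $a$, taken $k$ steps ago, and set $E(w)=a\,g_t(k)/(2L_\pi)$. The time $t$ is read from the last state in $w$.

The range of $E$ has diameter at most $\sup g_t(k)/L_\pi$. Two means differ by at most this diameter times the total variation, so it is a valid value for both $R_E$ and $L_E$.

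**Policy.** At level $0$, play $m$. At levels above $H$, play $0$. At level $1\le k\le H$, let $g=g_t(k)$, and let $v$ be $2L_\pi z$ clipped to $[-g,g]$. Play $\pm1$ with probabilities $(g\pm v)/2$, and $0$ otherwise. This policy is $L_\pi$-smooth.

**Closed loop.** By induction on time, every nonzero sign and action equals $\chi$, and a finite positive level equals the age of the latest nonzero action. The process $(k_t,|a_t|)$ has the same law in both domains. The state marginals therefore differ by exactly $\Pr(k_t=0)$.

Under every policy $\Pr(k_t<\infty)=x_t$. With $F_t=\Pr(a_t\ne0)$, it follows that
$$J_S(\pi)=J_S^*=J_T^*=cB_{sim},\qquad J_T(\pi)=c\,(B_{sim}-\langle F_t\rangle).\tag{11}$$
Always playing $0$ is target-optimal, and the state marginals of that policy differ by at most $\epsilon$.

### A.5 Proofs of Theorem 2 and Corollary 1

**1. Realizing the recursion.** Let primed quantities follow (1) with the gain
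$$g_t'=\min\{G(\omega_t'),\,2L_\pi\delta_e/\omega_t'\},$$
omitting the second entry when $\omega_t'=0$. Under (5), they equal the unprimed quantities.

In the latching instance take $g_t(k)=g_t'$. Since $\epsilon\le C_d$, we can choose $q_t\in[0,1]$ so that
$$\epsilon+(1-\epsilon)q_te_t'(0)=d_{t+1}'(0).$$

We claim that $\Pr(k_t\le j)=d_t'(j)$ for $j\le H$. Suppose this holds at time $t$. Let $k_t^+=0$ if $a_t\ne0$, and $k_t^+=k_t$ otherwise. Levels $j+1,\dots,H$ produce a nonzero action with probability $g_t'$, so $\Pr(k_t^+\le j)=e_t'(j)$. The transition rule then gives the claim at time $t+1$.

In particular, Assumption 1 holds and $F_t=e_t'(0)$. The window $w_{t+1}$ contains a nonzero action exactly when $k_t^+\le H-1$. Hence $z_t=\chi g_t'/(2L_\pi)$ with probability $\omega_t'$, and $z_t=0$ otherwise. Its distance from its mean is at most
$$\frac{g_t'\max(\omega_t',1-\omega_t')}{2L_\pi}\le\delta_e.$$
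The encoder is $L_E$-smooth and satisfies $R_E=L_E$ because $g_t'\le L_\pi L_E$. Taking $c=1$ in (11) gives $\mathrm{Gap}=\langle e_t'(0)\rangle$. This equals $B_{ad}$ under (5).

**2. The factor four.** Let hatted quantities follow (1), with every $d_{t+1}(j)$ truncated at $1/2$ after each update. This update also preserves order, so its iterates are nondecreasing in $t$.

We claim that $(d_t',\omega_t')\ge(\hat d_t,\hat\omega_t)$. For the induction step it suffices to show $e_t'\ge\hat e_t$. Recall that $G\le4L_\pi\delta_e$.

If $\omega_t'\le1/2$, then $g_t'=G(\omega_t')\ge\hat g_t$, and the inequality follows.

If $\omega_t'>1/2$, then $g_t'\ge\hat g_t/(2\omega_t')$ and $d_t'(H)\ge\omega_t'$. With $p=\hat d_t(j)\le1/2$,
$$e_t'(j)\ge p+g_t'(\omega_t'-p)\ge p+\hat g_t(\tfrac12-p)\ge\hat e_t(j).$$
This proves the claim.

The hatted and original sequences agree until $d_t(H)$ first exceeds $1/2$. From that time on,
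$$\hat d_t(H)=\tfrac12\ge\tfrac12d_t(H),\qquad \hat d_t(0)\ge\min(C_d,x_t,\tfrac12)\ge\tfrac12d_t(0),\qquad \hat g_t\ge G(0)\ge\tfrac12g_t.$$
Thus $e_t'(0)\ge\hat e_t(0)\ge e_t(0)/4$ for all $t$.

**3. Adding the oracle and training errors.** If $A>1$, first decrease $\delta_{train}$ until $A=1$. Use the value of $c$ in the theorem. Then there is $\beta\in[0,1]$ with
$$\beta(1-B_{or})=cB_{sim}+\delta_{train}.$$

Add a second component with states $(t,m)$, $m\in\{-1,0,1\}$, in which actions have no effect. At each step $m$ becomes $\chi$ with probability $\epsilon$. Otherwise $m$ is kept with a probability depending only on $t$, and is reset to $0$ if not kept. Since $\epsilon\le C_*$, these probabilities can be chosen so that, starting from $(0,0)$, we have $\Pr(m_t\ne0)=\min(C_*,x_t)$. The rewards for $m=+1,0,-1$ are $0,\beta,1$.

Add an action $\star$ which, at $s_0$, has the reward and transition of $(0,0)$. Elsewhere, and for the encoder, it counts as action $0$. The policy $\pi$ never uses it and plays $0$ in the second component.

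Playing $\star$ at $s_0$ has source value $cB_{sim}+\delta_{train}$ and target value $cB_{sim}+A$. It is therefore optimal in both domains. Assumption 2 and the bound $C_*$ hold, and (11) gives
$$\mathrm{Reg}=A+c\langle e_t'(0)\rangle\ge A+c\,\theta B_{ad}.$$
Theorem 1 supplies the upper bounds. ∎

**Proof of Corollary 1.** Note that $1+2\omega\ge1/\max(1-\omega,1/2)$ on $[0,1]$. For $L_E\ge4\delta_e$, both entries of $G$ that involve $L_E$ or $R_E$ are therefore redundant.

For $0<L_E<\min(2\delta_e,1/L_\pi)$, we have $G\equiv g=L_\pi L_E$, so (5) holds and $\mathrm{Gap}^{wc}=B_{ad}$. Write
$$e_t(0)=d_t(0)+g\,(d_t(H)-d_t(0)).$$
Here $d_t(0)$ does not depend on $g$, and $d_t(H)$ is nondecreasing in $g$. For large $t$, $d_t(H)\ge\epsilon+(1-\epsilon)C_d>C_d=d_t(0)$. This proves strict monotonicity.

By Lemma A.3, the limits $y_j=1-\lim_td_t(j)$ exist. They satisfy $y_0=1-C_d$ and $y_{j+1}=by_j+(1-\epsilon)gy_H$. Solving gives
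$$y_0-y_H=\frac{y_0\,\epsilon(1-b^H)}{\epsilon+(1-\epsilon)gb^H}.$$
Finally, $B_{ad}\to\lim_te_t(0)=C_d+g(y_0-y_H)$ as $\gamma\to1$. ∎

### A.6 Proofs of Theorems 3 and 4

**Proof of Theorem 3.**

**1. A second moment bound.** In the coupling of Lemma A.1, let $V=z_t-\tilde z_t$. By (6), $\mathbb E\|V-\mathbb EV\|^2\le4\sigma^2$. Since $V=0$ when $k=\infty$, Cauchy–Schwarz gives $\|\mathbb EV\|^2\le D_t(H)\,\mathbb E\|V\|^2$. Hence
$$\mathbb E\,\Gamma^2\le\frac{4\lambda^2}{1-D_t(H)}.\tag{12}$$

**2. The windows keep overlapping.** We prove $D_t(H)\le\bar\omega$ by induction. Let $g=1/(H+1)$ and $\eta=\epsilon+2(H+1)\lambda^2/(1-C_d)$.

At each time where the claim holds, (12) gives $\mathbb E\Gamma^2\le8\lambda^2/(1-C_d)$. Inserting $\Gamma\le g+\Gamma^2/(4g)$ in (9) and (10) yields
$$D_{t+1}(j+1)\le\eta+(1-g)D_t(j)+gD_t(H).$$
Lemma A.3(ii) now gives
$$D_{t+1}(H)\le C_d+\eta(H+1)\big((1+1/H)^H-1\big)\le C_d+2(H+1)\eta=\bar\omega.$$

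**3. A potential function.** Put $n=H+\nu$ and
$$U_j=\frac n{n-j},\qquad v_j=U_j-U_{j-1}=\frac n{(n-j)(n-j+1)},\qquad \Phi_t=\sum_{j=1}^Hv_jD_t(j).$$
Then $U_0=1$ and $\sum_jv_j=H/\nu$. By (9) and (10), for $1\le j\le H$,
$$D_{t+1}(j)-D_t(j)\le\epsilon-\Pr(k=j)+\mathbb E[\Gamma;\,j\le k\le H].$$
Multiply by $v_j$, sum over $j$, and add (9) at $j=0$. This gives
$$D_t^+(0)+\Phi_{t+1}-\Phi_t\le C_d+\frac{H\epsilon}\nu+\mathbb E[\Gamma U_k-v_k;\,1\le k\le H].$$
For $1\le k\le H$,
$$\Gamma U_k-v_k\le\frac{U_k^2}{4v_k}\Gamma^2\le\frac{n(1+1/\nu)}4\Gamma^2.$$
Since $\Phi_0=0$ and $\Phi_t\ge0$, we have $\langle\Phi_{t+1}-\Phi_t\rangle\ge0$. Taking discounted averages and using (8), (12) and step 2 proves (7).

The regret bound follows by taking $\nu=H$ and adding the oracle and training terms as in Appendix A.3. ∎

**Proof of Theorem 4.** Use the latching instance with $c=1$, $q_t=0$ and
$$g_t(k)=g(k)=\frac2{H-k+2}.$$
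Then $\Pr(k_t=0)\le\epsilon$, so $C_d=\epsilon$ is admissible. By (11), $\delta_{train}=0$ and $\mathrm{Reg}=\mathrm{Gap}=\langle F_t\rangle$.

Let $K_t$ be the age of the latest nonzero action before time $t$, with $K_t=\infty$ if there is none, and set $g(\infty)=0$. Because $g(H)=1$, every finite value of $K_t$ is at most $H$. Also $z_t=\chi g(K_t)/(2L_\pi)$, so (6) is equivalent to $\operatorname{Var}g(K_t)\le4\lambda^2$ for all $t$.

Define
$$P_k=\prod_{i=1}^{k-1}(1-g(i))=\frac{(H-k+1)(H-k+2)}{H(H+1)}.$$
Each term $P_kg(k)^2$ is at most $4/(H(H+1))$, so $\sum_{k=1}^HP_kg(k)^2\le4/(H+1)$.

Set $F_t=0$ for $t\le0$. For $t\ge1$ and $1\le k\le H$,
$$\Pr(K_t=k)=F_{t-k}(1-\epsilon)^{k-1}P_k,\qquad F_t=\epsilon+(1-\epsilon)\,\mathbb E\,g(K_t).$$
This recursion has nonnegative coefficients, so $F_t$ increases to a limit $F_\infty$. Since $1-(1-\epsilon)^{t-1}=\Pr(K_t\le H)\le HF_\infty$, we have $F_\infty\ge1/H$. Monotonicity of $F_t$ also gives
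$$\mathbb E\,g(K_t)^2\le\frac{4F_t}{H+1}.\tag{13}$$

*(a)* Let $p=(H+1)\lambda^2/F_\infty$, so that $p\le H(H+1)\lambda^2\le1$. Prepend a state that leads, in both domains, to the latching instance with probability $p$ and to an absorbing state otherwise. At both new states the reward is $0$ and the policy plays $0$.

By (13), $\mathbb Ez_t^2\le pF_\infty/((H+1)L_\pi^2)=\sigma^2$. The regret tends to $pF_\infty=(H+1)\lambda^2$.

*(b)* Let $M=\mathbb E\,g(K_t)$, so that $F_t\le M+\epsilon$. By (13),
$$\operatorname{Var}g(K_t)\le\frac{4(M+\epsilon)}{H+1}-M^2\le\frac4{(H+1)^2}+\frac{4\epsilon}{H+1}\le4\lambda^2.$$

Choose $t_1\ge1$ with $(1-\epsilon)^{t_1-1}\le4\lambda^2$, and change the gains to $g_t(k)=1$ for $t\ge t_1$. Earlier times are unaffected. For $t\ge t_1$, we have $2L_\pi\chi z_t=\mathbf 1[K_t<\infty]$, whose variance is at most $(1-\epsilon)^{t-1}\le4\lambda^2$. Thus (6) holds at all times.

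For $t\ge t_1$, every finite level produces a nonzero action, so $F_t=x_t\to1$. Hence $\mathrm{Reg}\to1$ as $\gamma\to1$. ∎
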